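# Mitotic Multiples of Classes in Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of languages is mitotic if a classifier splits it into two halves which both have the intrinsic complexity of the whole class. Infinitely many disjoint copies of a nonempty class always form a mitotic class. This paper asks how many copies are needed when finitely many suffice. For strong reducibility it is shown that two copies are then always enough. This gives an inductive inference counterpart of Tarski's theorem on paradoxical decompositions: a nonempty class is strongly equivalent to a strongly mitotic class iff no additive measure of complexity gives it the value 1. For weak reducibility the counterpart fails, and every positive integer occurs as the number of copies needed. Furthermore, mitoticity is not a property of degrees: a single strong degree contains, for every $k$, an explanatorily learnable indexed family which splits into $k$ but not into $k+1$ parts of its own complexity.

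## 1 Introduction

Finitely many copies of a finite set form again a finite set. So if a set cannot be cut into two parts of its own size, then taking several copies of it does not help. The same holds for equidecomposability under a group action, where it is the combinatorial step in a theorem of Tarski [10, 11]: a set is paradoxical iff no invariant finitely additive measure gives it the value 1. The present paper studies the corresponding question for learning problems. These are compared by the reducibilities of intrinsic complexity, due to Freivalds, Kinber and Smith [3] for functions and to Jain and Sharma [6] for languages. The following terminology is used.

- $\varphi_0,\varphi_1,\ldots$ is an acceptable numbering of the partial recursive functions, $W_e$ is the domain of $\varphi_e$, $K$ is the halting problem and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection.
- A language is a recursively enumerable subset of $\mathbb N$ and a class is a set of languages. A class $\{L_0,L_1,\ldots\}$ is recursively enumerable (an indexed family) if it can be listed such that $\{(i,x):x\in L_i\}$ is recursively enumerable (recursive).
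- A text for $L$ is an infinite sequence $T$ over $\mathbb N\cup\{\#\}$ whose content, the set of numbers occurring in it, is $L$. Its first $s$ entries form $T[s]$.
- A class is explanatorily learnable [5] if some algorithm converges, on every text for a member $L$, to an index of $L$. It is finitely learnable if this can be done with a single hypothesis.
- $\mathcal L\le_{weak}\mathcal H$ iff there are general recursive operators $\Theta,\Psi$ with the following property. For every text $T$ for a member $L$ of $\mathcal L$, $\Theta(T)$ is a text for a member $H$ of $\mathcal H$, and $\Psi$ turns every sequence converging to an index of $H$ into one converging to an index of $L$. If they can be chosen such that $H$ depends only on $L$, then $\mathcal L\le_{strong}\mathcal H$.
- A $k$-splitting of $\mathcal L$ is a partition into infinite classes $\mathcal L_0,\ldots,\mathcal L_{k-1}$ together with a recursive classifier which converges to $i$ on all texts for members of $\mathcal L_i$.

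Jain and Stephan [8] call a class *strongly (weakly) mitotic* if it has a 2-splitting whose halves are strongly (weakly) equivalent to it. They prove that the complete classes for explanatory learning are mitotic for the respective reducibility. They also observe that cylindrification, which takes infinitely many copies of a class, produces mitotic classes. On the other hand, their nonmitotic Examples 13, 16 and 15 are, up to coding, one, two and three copies of a single class. So one may ask whether finitely many copies of a nonmitotic class can ever be mitotic, and how many might be needed.

**Definition 1.** Let $i*L=\{\langle i,0\rangle\}\cup\{\langle i,x+1\rangle:x\in L\}$ be the copy of $L$ with *tag* $i$. The *sum* of a finite or infinite sequence of classes is
$$\textstyle\bigoplus_i\mathcal L_i=\{i*L: L\in\mathcal L_i\}.$$
The sums of $n$ copies and of infinitely many copies of $\mathcal L$ are written $n\mathcal L$ and $\omega\mathcal L$. For $r\in\{weak,strong\}$, the *copy number* $\mathrm{cn}_r(\mathcal L)$ is the least $n\ge1$ such that $n\mathcal L$ is mitotic for $\le_r$. It is $\infty$ if there is no such $n$.

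The question is answered completely:

> *The strong copy numbers are exactly $1$, $2$ and $\infty$. The weak copy numbers are exactly $1,2,3,\ldots$ and $\infty$.*

The restriction in the strong case holds for all classes, learnable or not. All values are attained by indexed families of sets with at most four elements. The central step is that $(n+1)\mathcal L\le_{strong}n\mathcal L$ implies $\omega\mathcal L\le_{strong}\mathcal L$. It leads to a characterisation of the strong degrees which contain strongly mitotic classes.

Such implications are usually derived from a law of division by $n$. This is the route to Tarski's theorem [11], and Friedberg [4] proved a division law for recursive equivalence types. The route is closed here, as division by two fails (Example 14). In other settings without division the conclusion itself can be false: Ara and Exel [2, Corollary 7.12] showed that Tarski's theorem fails for clopen pieces in zero-dimensional compact spaces.

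The closest earlier argument is due to Ortega, Perera and Rørdam [9]. They consider an element $u$ of a conical refinement monoid with $2nu\le nu$. They cut $u$ repeatedly into large pieces and conclude $2u\le u$ from an additional axiom, the Corona Factorization Property. Section 2 follows this plan, but both steps need other proofs. The range of a reduction need not be recognisable from texts, so the cutting is done by a colouring argument instead of by refinement. Moreover, no axiom is assumed: an effective substitute for it is proved from the fact that every language has a recursive text.

The following conventions are used throughout.

**Remark 2.** The operator $\Psi$ can be replaced by a *decoder*, that is, a partial $K$-recursive function $\psi$ which maps every index of $H$ to an index of $L$. Given $\Psi$, let $\psi(e)$ be the limit of $\Psi(e\,e\,e\ldots)$. Given $\psi$, take a total recursive approximation $\psi_s$ converging to $\psi$ on its domain and let $\Psi(E)(s)=\psi_s(E(s))$. In particular, a reduction never translates texts for different members of a class into texts for the same language.

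An algorithm which enumerates numbers while reading a text becomes a general recursive operator when it outputs $\#$ while waiting. As in [8, Remark 2], such delays give recursive lists $\Theta_0,\Theta_1,\ldots$ of operators and $C_0,C_1,\ldots$ of classifiers which contain an equivalent of every text translation and of every classifier.

A map $\theta$ from a class to languages is *effective* if one algorithm enumerates $\theta(L)$ from every text for a member $L$. So a strong reduction is an effective map with a decoder. A function $\chi$ from a class to $\mathbb N$ is *readable* if one algorithm halts with output $\chi(L)$ on every text for a member $L$. Then $\chi(L)$ can also be computed from any index of $L$. Tags are readable. Effective maps are closed under composition and under case distinction by readable functions.

Reductions can be composed, uniformly given reductions can be summed, and sums can be recursively rearranged. The programs for the resulting reductions are obtained effectively from the given ones.

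**Proposition 3.** *Let $\mathcal L$ be nonempty and $r\in\{weak,strong\}$.*

(a) *If $\mathcal L$ is mitotic for $\le_r$, then $2\mathcal L\le_r\mathcal L$.*

(b) *If $2\mathcal L\le_r\mathcal L$, then $2\mathcal L$ is mitotic for $\le_r$.*

(c) *If $(n+1)\mathcal L\le_r n\mathcal L$, then $m\mathcal L\le_r n\mathcal L$ for all $m$, uniformly in $m$, $n$ and the given reduction.*

**Proof.** For (a), translate a text for $a*L$ by removing the tag and applying the reduction from $\mathcal L$ to the half $\mathcal L_a$. On input $e$, the decoder uses $K$ to find the limit $a$ of the classifier on a recursive text for $W_e$. It applies the decoder for that half and restores the tag.

For (b), $\mathcal L$ is infinite, since no finite class reduces to a smaller one. So the two copies form the required splitting.

For (c), adding copies on both sides gives $(m+1)\mathcal L\le_r m\mathcal L$ for all $m\ge n$, and these reductions can be composed. For $m\le n$ use the identity. □

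## 2 Strong Reducibility

In this section and the next, $\le$ stands for $\le_{strong}$. The main theorem has two ingredients. The first finds room in a class for two subclasses, each of which is as hard as the whole class up to a finite multiple.

**Proposition 4.** *Suppose $n\ge1$ and $(n+1)\mathcal L\le n\mathcal L$. Then there are $\mathcal A,\mathcal B\subseteq\mathcal L$ and $N\geq 1$ with*
$$\mathcal A\oplus\mathcal B\le\mathcal L,\qquad \mathcal L\le N\mathcal A,\qquad \mathcal L\le N\mathcal B.$$
*The number $N$ and programs for these reductions can be computed from $n$ and programs for the given reduction.*

**Proof.** Write the given reduction as $a*L\mapsto c_a(L)*g_a(L)$, where $a\le n$ and $c_a(L)<n$. The functions $c_a$ are readable and the maps $g_a$ are effective.

Number the triples $(a_0,a_1,c)$ with $a_0<a_1\le n$ and $c<n$ by $1,\ldots,r$. By the pigeonhole principle, every $L\in\mathcal L$ has a triple with $c_{a_0}(L)=c_{a_1}(L)=c$. Take the first one. Its number is the *colour* of $L$, and $f_0(L)=g_{a_0}(L)$ and $f_1(L)=g_{a_1}(L)$ are the *children* of $L$. The colour is readable and $f_0,f_1$ are effective. Applying the given decoder to $c*f_b(L)$ shows the following.

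$(*)$ From the colour of $L$ and any index of a child $f_b(L)$, one can compute relative to $K$ both $b$ and an index of $L$.

Call $L$ *flat* if both children have the colour of $L$. Define three subclasses of $\mathcal L$:

- $\mathcal U$ consists of the languages which have a child of larger colour;
- $\mathcal D$ consists of the languages outside $\mathcal U$ which have a child of smaller colour;
- $\mathcal E$ consists of the flat languages whose children are both flat.

Every member of $\mathcal L$ is in $\mathcal U$, in $\mathcal D$ or flat, and these cases exclude each other. Membership in each of the three subclasses is readable on $\mathcal L$. Let $\mathcal A=\mathcal U\cup\mathcal E$ and $\mathcal B=\mathcal D\cup\mathcal E$.

**Reduction from $\mathcal A\oplus\mathcal B$ to $\mathcal L$.** Map $b*L$ to $f_b(L)$ if $L\in\mathcal E$, and to $L$ otherwise. Given an index of an image $H$, the decoder distinguishes three cases. If $H\in\mathcal U$, the preimage is $0*H$. If $H\in\mathcal D$, it is $1*H$. If $H$ is flat, then $H=f_b(L)$ for some $L\in\mathcal E$. This $L$ has the same colour as $H$, so $(*)$ recovers $b*L$.

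**Reduction from $\mathcal L$ to $N\mathcal A$.** Start with $L_0=L$. As long as $L_j\notin\mathcal A$, continue according to the case which applies.

- Case 1: $L_j\in\mathcal D$. Let $L_{j+1}$ be its first child of smaller colour.
- Case 2: $L_j$ is flat but not in $\mathcal E$. Let $L_{j+1}$ be its first child which is not flat.

A step by Case 2 keeps the colour, and it is either the last step or followed by a step by Case 1. There are at most $r-1$ steps by Case 1. Hence the process reaches some $L_m\in\mathcal A$ with $m<2r$.

Let $N=(r+1)^{2r}$ and map $L$ to $t*L_m$, where $t<N$ codes the sequence of the colours of $L_0,\ldots,L_{m-1}$. This map is effective. The decoder reads $t$ and applies $(*)$ exactly $m$ times.

The reduction from $\mathcal L$ to $N\mathcal B$ is obtained in the same way. The process now stops in $\mathcal B$, and in Case 1 it moves from a member of $\mathcal U$ to its first child of larger colour. None of the programs uses any information on $\mathcal L$ besides $n$ and the given reduction. □

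The second ingredient removes the multiples. It rests on the classical fact that every recursive function agrees somewhere with the diagonal function $e\mapsto\varphi_e(e)$. At such a place, a tag can be omitted because the decoder is able to recompute it.

**Proposition 5.** *If $\mathcal H\le\omega\mathcal A_e$ uniformly in $e$, then $\mathcal H\le\bigoplus_e\mathcal A_e$.*

**Proof.** Write the $e$-th reduction as $H\mapsto t_e(H)*h_e(H)$. Every $H\in\mathcal H$ has a recursive text, so $e\mapsto t_e(H)$ is a total recursive function. If $d$ is an index of this function, then $t_d(H)=\varphi_d(d)$.

Fix a recursive enumeration of $\{e:\varphi_e(e)\text{ is defined}\}$. Let $e(H)$ be the first $e$ in it with $t_e(H)=\varphi_e(e)$. Such an $e$ exists by the previous paragraph. The values $t_e(H)$ are uniformly readable and do not depend on the text, so $e(H)$ is readable. Hence
$$H\mapsto e(H)*h_{e(H)}(H)$$
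is an effective map into $\bigoplus_e\mathcal A_e$. Given an index of an image $e*A$, the decoder reads $e$, computes $\varphi_e(e)$ and applies the $e$-th decoder to an index of $\varphi_e(e)*A$. □

**Theorem 6.** *If $(n+1)\mathcal L\le n\mathcal L$ for some $n\ge1$, then $\omega\mathcal L\le\mathcal L$.*

**Proof.** Let $\mathcal L_0=\mathcal L$ and $n_0=n$. Given a reduction $(n_e+1)\mathcal L_e\le n_e\mathcal L_e$, Proposition 4 yields $\mathcal A_e$, $\mathcal L_{e+1}$ and $N_e$ with
$$\mathcal A_e\oplus\mathcal L_{e+1}\le\mathcal L_e,\qquad \mathcal L_e\le N_e\mathcal A_e,\qquad \mathcal L_e\le N_e\mathcal L_{e+1}.$$
Let $n_{e+1}=n_eN_e$. By Proposition 3(c),
$$(n_{e+1}+1)\mathcal L_{e+1}\le(n_{e+1}+1)\mathcal L_e\le n_e\mathcal L_e\le n_{e+1}\mathcal L_{e+1}.$$
So the construction continues, and all numbers and programs in it can be computed from $e$.

First, $\bigoplus_e\mathcal A_e\le\mathcal L$. To see this, let $\rho_e$ be the map of the reduction $\mathcal A_e\oplus\mathcal L_{e+1}\le\mathcal L_e$. Send $e*A$ to $H_0$, where $H_e=\rho_e(0*A)$ and $H_j=\rho_j(1*H_{j+1})$ for $j<e$. The decoder applies the decoders of $\rho_0,\rho_1,\ldots$ in turn, removing the tag each time, until it meets the tag 0. It then knows $e$ and an index of $A$.

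Second, $\mathcal L\le(N_0N_1\cdots N_e)\mathcal A_e$ and therefore $\omega\mathcal L\le\omega\mathcal A_e$, both uniformly in $e$. Proposition 5 now gives $\omega\mathcal L\le\bigoplus_e\mathcal A_e\le\mathcal L$. □

**Remark 7.** Theorem 6 also applies to recursively enumerable equivalence relations under computable reducibility and uniform join, as studied in [1]. Represent a relation by the class of its equivalence classes. A computable reduction $f$ gives the strong reduction $[x]\mapsto[f(x)]$. Conversely, a strong reduction gives a computable one by taking the first element enumerated into the image of $[x]$. Hence, if the join of $n+1$ copies of $R$ reduces to the join of $n$ copies, then $R\oplus R$ reduces to $R$.

## 3 Measures

One can show that a class is not mitotic by counting some resource of which it has a finite positive amount. The next result says that, up to strong equivalence, this is the only obstacle.

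**Definition 8.** A *measure* is a function $\mu$ from the set of all classes to $[0,\infty]$ such that $\mathcal L\le\mathcal H$ implies $\mu(\mathcal L)\le\mu(\mathcal H)$, and $\mu(\mathcal L\oplus\mathcal H)=\mu(\mathcal L)+\mu(\mathcal H)$ for all $\mathcal L,\mathcal H$.

**Theorem 9.** *The following are equivalent for every nonempty class $\mathcal L$.*

(a) *$n\mathcal L$ is strongly mitotic for some $n\ge1$.*

(b) *There is no measure $\mu$ with $\mu(\mathcal L)=1$.*

(c) *$\mathcal L\equiv_{strong}\omega\mathcal L$.*

(d) *$\mathcal L$ is strongly equivalent to a strongly mitotic class.*

(e) *$2\mathcal L$ is strongly mitotic.*

**Proof.** Proposition 3 gives (c) ⇒ (d) ⇒ (e), and (e) ⇒ (a) is trivial. Condition (a) implies $2n\mathcal L\le n\mathcal L$ and hence (b).

It remains to construct a measure when (c) fails. By Theorem 6, $(n+1)\mathcal L\not\le n\mathcal L$ for all $n\geq1$. The rest is the algebraic part of Tarski's theorem. A standard Hahn–Banach argument for it is included for completeness.

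Call $\mathcal H$ *bounded* if $\mathcal H\le n\mathcal L$ for some $n\geq1$. Let $V$ be the rational vector space with a basis vector $[\mathcal H]$ for each bounded class, and let $u=[\mathcal L]$. Let $P$ consist of the positive rational multiples of the vectors $\sum_i[\mathcal Y_i]-\sum_j[\mathcal Z_j]$ with $\bigoplus_j\mathcal Z_j\le\bigoplus_i\mathcal Y_i$. Here both lists are finite and may be empty. Since reductions can be summed, $P$ is closed under addition.

Suppose $-u\in P$. Then there is such a pair of lists in which the $\mathcal Z_j$ are the $\mathcal Y_i$ together with at least one more copy of $\mathcal L$. So $\mathcal Y=\bigoplus_i\mathcal Y_i$ satisfies $\mathcal Y\oplus\mathcal L\le\mathcal Y$. Choose $n\geq1$ with $\mathcal Y\le n\mathcal L$. Iteration gives
$$(n+1)\mathcal L\le\mathcal Y\oplus(n+1)\mathcal L\le\mathcal Y\le n\mathcal L,$$
a contradiction. Hence $-u\notin P$.

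Define $p(v)=\inf\{q\in\mathbb Q:qu-v\in P\}$. This set is nonempty, since each bounded $\mathcal H$ has $[\mathcal H]\in P$ and $nu-[\mathcal H]\in P$ for some $n$. It is bounded below, since $qu-v\in P$ and $q'u+v\in P$ imply $q+q'\ge0$. Thus $p$ is a real-valued sublinear function.

By the Hahn–Banach theorem there is a $\mathbb Q$-linear $\lambda:V\to\mathbb R$ with $\lambda\le p$. From $p(u)\le1$ and $p(-u)\le-1$ one gets $\lambda(u)=1$. For $v\in P$ one has $p(-v)\le0$ and so $\lambda(v)\ge0$. Let $\mu(\mathcal H)=\lambda([\mathcal H])$ for bounded $\mathcal H$ and $\mu(\mathcal H)=\infty$ otherwise. The bounded classes are closed downwards and under $\oplus$, so $\mu$ is a measure with $\mu(\mathcal L)=1$. □

For the type of class in Examples 13, 15 and 16 of [8], the theorem characterises mitoticity itself.

**Corollary 10.** *A nonempty, recursively enumerable and finitely learnable class $\mathcal L$ is strongly mitotic iff there is no measure $\mu$ with $\mu(\mathcal L)=1$.*

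**Proof.** By Theorem 9, it suffices to obtain a mitotic splitting from a strong reduction $\theta$ of $2\mathcal L$ to $\mathcal L=\{L_0,L_1,\ldots\}$. Let $\mathcal L_0=\{\theta(0*L_i):i\in\mathbb N\}$ and $\mathcal L_1=\mathcal L-\mathcal L_0$. Then $L\mapsto\theta(a*L)$ reduces $\mathcal L$ to $\mathcal L_a$, so both halves are infinite and equivalent to $\mathcal L$.

On a text for $H\in\mathcal L$, search for $i$ and a finite sequence $\sigma$ on which the finite learner outputs a hypothesis and whose content is contained in $H\cap\theta(0*L_i)$. Any two members of $\mathcal L$ containing the content of such a $\sigma$ are equal. So the search succeeds iff $H\in\mathcal L_0$. The classifier outputs 1 until the search succeeds and 0 afterwards. □

## 4 Weak Reducibility

The remaining classes consist of finite sets whose canonical indices are recursively enumerable. They are therefore indexed families, and they are explanatorily learned by conjecturing the data seen so far. Two tools are used to control all weak reductions between their multiples.

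**Proposition 11.** *There is a function $w:\mathbb N\to\mathbb N-\{0\}$, recursively approximable from below, with the following property. If $f$ is a total recursive function with $w(f(y))\ge w(y)$ for all $y$, then $f(y)=y$ for almost all $y$.*

**Proof.** This is a finite injury construction. Each requirement $e$ is either idle or holds a pair of numbers. Initially all are idle and $w_0(y)=1$ for all $y$.

At stage $s+1$, look for the least idle $e\le s$, and then the least $y$, such that

- $e\le y\le s$;
- $y$ occurs in no pair held by a requirement $d<e$;
- $\varphi_e(y)$ halts within $s$ steps with a value $z\ne y$.

If they exist, then $e$ acts: it sets $w_{s+1}(y)=w_s(y)+w_s(z)$, takes the pair $(y,z)$ and makes all requirements $d>e$ idle. All other values stay the same.

By induction, every requirement acts only finitely often. The value at $y$ is changed only by requirements $e\le y$, so $w(y)=\lim_s w_s(y)$ exists. If $\varphi_e$ is total and moves infinitely many numbers, then $e$ eventually holds a pair $(y,\varphi_e(y))$ forever. After it takes this pair, no requirement changes the value at $\varphi_e(y)$. Hence $w(\varphi_e(y))<w(y)$. □

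For $F$ in a class $\mathcal X$, let $\deg(F)\in\mathbb N\cup\{\infty\}$ be the number of proper supersets of $F$ in $\mathcal X$. Tagging does not change this number.

In the constructions below there is a recursive set of numbers called *hubs*. Every member of the class contains a hub, and $\{v\}$ is a member for every hub $v$. Let $\mathcal X[v]=\{F\in\mathcal X:v\in F\}$. Say that $\Theta$ *sends* $(i,v)$ *to* $(c,v')$ if, on the text $\langle i,0\rangle\,\langle i,v+1\rangle\,\#\,\#\ldots$, the first tagged hub output by $\Theta$ is $\langle c,v'+1\rangle$. For $\Theta=\Theta_e$, the pair $(c,v')$ is a partial recursive function of $e,i,v$.

The next proposition is a counting form of the familiar fact that reductions respect inclusions [6, 7].

**Proposition 12.** (a) *If a weak reduction between classes of finite sets translates some text for $F$ into a text for $G$, then $\deg(F)\le\deg(G)$.*

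(b) *Let $\mathcal X$ be a class of finite sets with hubs, and let $\Theta$ be the translation of a weak reduction from $m\mathcal X$ to $n\mathcal X$. For each $i<m$ and each hub $v$, $\Theta$ sends $(i,v)$ to some $(c,v')$ with $c<n$. Moreover, there is an injection $\pi:\mathcal X[v]\to\mathcal X[v']$ such that, for each $F$, $\Theta$ translates some text for $i*F$ into a text for $c*\pi(F)$. In particular, $\deg(F)\le\deg(\pi(F))$.*

**Proof.** For (a), all of $G$ is output after reading some prefix of the text. Every proper superset of $F$ has a text with this prefix. These texts are translated into texts for pairwise different proper supersets of $G$.

For (b), the pair $(c,v')$ exists because every member of $\mathcal X$ contains a hub. Let $\sigma$ be the prefix read when $\langle c,v'+1\rangle$ is output. For each $F\in\mathcal X[v]$, choose a text for $i*F$ extending $\sigma$ and let $c*\pi(F)$ be the content of its translation. By Remark 2, $\pi$ is injective. □

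For instance, let $\mathcal L=\{\{0,1\},\{1\},\{2\},\{3\},\ldots\}$ be the class from [8, Example 11]. Exactly $n$ members of $n\mathcal L$ have a proper superset. So $(n+1)\mathcal L\not\le_{weak}n\mathcal L$ for all $n$, and both copy numbers of $\mathcal L$ are $\infty$.

**Theorem 13.** *For every $k\ge2$ there is an indexed family $\mathcal G$ of sets with at most two elements such that $k\mathcal G$ is weakly mitotic and $k\mathcal G\not\le_{weak}(k-1)\mathcal G$. In particular, $\mathrm{cn}_{weak}(\mathcal G)=k$.*

**Proof.** Code hubs $v(y,m)$ and leaves $\ell(y,m,j)$ as distinct numbers, and call $y$ the *type* of $v(y,m)$. Let $w$ be as in Proposition 11.

**Construction.** Enumerate into $\mathcal G$ all sets $\{v(y,m)\}$ and all sets $\{v(y,m),\ell(y,m,j)\}$ with $1\le j\le2w(y)$.

Furthermore, for each $x=\langle e,d\rangle$, wait until it is found that, for every $i<k$, $\Theta_e$ sends $(i,v(kx+i,0))$ to a pair of the form $(c_i,v(kx+i,m_i))$ with $c_i<k-1$. If this happens, choose $i<j$ with $c_i=c_j$ and enumerate the *bridge*
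$$\{v(kx+i,m_i),\,v(kx+j,m_j)\}.$$
For every other hub $v(y,m)$ of type $kx+i$ or $kx+j$, enumerate $\{v(y,m),\ell(y,m,0)\}$.

All hubs of type $y$ then lie in the same number of members of $\mathcal G$, namely $2w(y)+1$ or $2w(y)+2$. Also, for each $c<k$, a member of $\mathcal G$ contains at most one hub whose type is congruent to $c$ modulo $k$.

**The class $k\mathcal G$ is weakly mitotic.** Put $c*F$ into the half $\mathcal L_1$ if $F$ contains a hub $v(y,m)$ with $y\equiv c\pmod k$ and $m$ odd. Otherwise put it into $\mathcal L_0$. A classifier only has to wait for such a hub.

Fix a one-one recursive enumeration of the canonical indices of $\mathcal G$. For hubs $v,v'$ of the same type, define a bijection $\tau_{v,v'}:\mathcal G[v]\to\mathcal G[v']$. It maps $\{v\}$ to $\{v'\}$, and it maps the $j$-th two-element set containing $v$ to the $j$-th two-element set containing $v'$. These maps are uniformly effective.

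To reduce $k\mathcal G$ to $\mathcal L_a$, read a text for $i*F$ until the first hub $v=v(y,m)$ of $F$ appears. Let $v'=v(y,2(km+i)+a)$ and enumerate
$$(y\bmod k)*\tau_{v,v'}(F).$$
This language is in $\mathcal L_a$. The decoder computes this finite set using $K$ and identifies $v'$ as its only hub whose type is congruent to the tag. From $v'$ it obtains $i$ and $v$, and then $F$ by applying $\tau_{v',v}$.

**There is no weak reduction from $k\mathcal G$ to $(k-1)\mathcal G$.** Suppose that $\Theta_e$ is the translation of one. Let $f_i(y)$ be the type of the hub to which $\Theta_e$ sends $(i,v(y,0))$. Each $f_i$ is total recursive. Proposition 12 gives $2w(y)+1\le2w(f_i(y))+2$, and thus $w(y)\le w(f_i(y))$. By Proposition 11, $f_i(y)=y$ for almost all $y$.

Hence a bridge $B$ is enumerated for some $x=\langle e,d\rangle$. Let $i<j$ be the indices chosen for it. The injections of Proposition 12 for $(i,v(kx+i,0))$ and $(j,v(kx+j,0))$ are maps between finite sets of equal size, so both have $B$ in their range. Thus languages with the two different tags $i$ and $j$ have texts which are translated into texts for $c_i*B=c_j*B$. This contradicts Remark 2.

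Finally, if $n\mathcal G$ were weakly mitotic for some $n<k$, then Proposition 3 would give $k\mathcal G\le_{weak}n\mathcal G\le_{weak}(k-1)\mathcal G$. □

So Theorem 9 has no counterpart for weak reducibility. The class $\mathcal G$ is not weakly equivalent to a weakly mitotic class, as that would imply $k\mathcal G\le_{weak}\mathcal G$. Still, $2k\mathcal G\le_{weak}k\mathcal G$, so no additive function which is monotone for $\le_{weak}$ gives $\mathcal G$ the value 1. The same construction shows that division by two fails for both reducibilities.

**Example 14.** *There are indexed families $\mathcal G,\mathcal H$ of finite sets with $2\mathcal H\le_{strong}2\mathcal G$ and $\mathcal H\not\le_{weak}\mathcal G$.*

**Proof.** Take $\mathcal G$ from Theorem 13 with $k=2$, and let $\mathcal H=\{v*F: v\text{ is a hub},\,F\in\mathcal G[v]\}$. Given $i<2$ and $v=v(y,m)$, write $v'=v(y,2m+i)$. The map
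$$i*(v*F)\mapsto(y\bmod2)*\tau_{v,v'}(F)$$
is effective and is decoded as above, so $2\mathcal H\le_{strong}2\mathcal G$.

Furthermore, $2\mathcal G\le_{weak}\mathcal H$: translate a text for $i*F$ into a text for $v'*\tau_{v,v'}(F)$, where $v$ is the first hub of $F$ seen. The tag $v'$ determines $i$ and $v$. Since $2\mathcal G\not\le_{weak}\mathcal G$, it follows that $\mathcal H\not\le_{weak}\mathcal G$. □

## 5 Classes Which Need Two Copies

It remains to show that the strong copy number 2 occurs. By Theorem 9, such a class has room for infinitely many disjoint copies of itself, and only the classifier is missing. The next result gives a class of this kind and shows that each further copy allows exactly one further part.

**Theorem 15.** *There is an indexed family $\mathcal X$ of sets with at most four elements such that, for every $k\ge1$,*

(a) *$k\mathcal X\equiv_{strong}\mathcal X$;*

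(b) *$k\mathcal X$ has no $(k+1)$-splitting $\mathcal P_0,\ldots,\mathcal P_k$ with $\mathcal X\le_{weak}\mathcal P_i$ for all $i$.*

**Proof.** The idea is to use a bridge again. Whenever the classifier assigns the bridge to the part at one of its ends, the reduction at the other end is forced to use it.

The elements of the languages are coded triples $(y,u,z)$. Here $y\in\mathbb N$ is the *type*, $u\in\{0,1\}^*$ is the *address*, and $z$ is one of the formal *labels* $\circ,p_j,p_{j,l},q_t,q_{t,l}$ with $j,l,t\in\mathbb N$. The hubs are $v(y,u)=(y,u,\circ)$. For a set $Z$ of labels let
$$[y,u,Z]=\{v(y,u)\}\cup\{(y,u,z):z\in Z\}.$$
For a binary string $x$, let $xF$ result from $F$ by putting $x$ in front of all addresses. The empty string is $\varepsilon$. Let $\mathcal Z_t$ consist of the label sets $\{q_t\}$ and $\{q_t,q_{t,l}\}$ with $l<t+2$.

**Construction.** Enumerate into $\mathcal X$, for all $y$ and $u$,

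(1) the set $\{v(y,u)\}$ and the sets $[y,u,\{p_j\}]$ and $[y,u,\{p_j,p_{j,l}\}]$ with $j<2w(y)$ and $l\in\mathbb N$.

Partition the types recursively into finite blocks and assign to each block a task $(k,e,d)$ with $k\ge1$. Every task is assigned to infinitely many blocks, and a block with task $(k,e,d)$ consists of $k+1$ types $y_0,\ldots,y_k$.

For such a block, wait until it is found that, for every $i\le k$, $\Theta_e$ sends $(i,v(y_i,\varepsilon))$ to a pair of the form $(c_i,v(y_i,u_i))$ with $c_i<k$. Then choose $i_0<i_1$ with $c_{i_0}=c_{i_1}$ and call this value $c$. Let
$$B=\{v(y_{i_0},u_{i_0}),\,v(y_{i_1},u_{i_1})\}$$
be the bridge of the block, fix a recursive text $T$ for $c*B$, and start round 0.

Round $t$ is *directed at* $i=i_{t\bmod2}$. Write $y=y_i$ and $u=u_i$. When the round starts, enumerate, for all $Z\in\mathcal Z_t$,

(2) the sets $[y,x,Z]$ for all strings $x\ne u$;

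(3) the sets $x(B\cup[y,u,Z-\{q_t\}])$ for all strings $x$.

Then search for $s\ge t$ with $C_d(T[s])=i$. If one is found, the round ends and round $t+1$ starts. In that case enumerate, for all $Z\in\mathcal Z_t$,

(4) the sets $x(B\cup[y,u,Z])$ for all strings $x$.

All sets have at most four elements. The bridge $B$ itself is enumerated by (3) in round 0.

**Verification of (a).** By Proposition 3(c), it suffices to give a strong reduction $\theta$ from $2\mathcal X$ to $\mathcal X$. Call $b*F$ *exceptional* if $F=[y,x,Z]$ is enumerated by (2) in some round $t$ of a block and $bx$ is the address $u$ of that round. In this case let
$$\theta(b*F)=\begin{cases}B\cup[y,u,Z]&\text{if round $t$ ends;}\\ B\cup[y,u,Z-\{q_t\}]&\text{otherwise.}\end{cases}$$
In all other cases let $\theta(b*F)=bF$. By (1)–(4), all values are in $\mathcal X$.

First, $\theta$ is effective. An element of $F$ whose label is not of the form $q_t$ is output with $b$ put in front of its address. On seeing an element $(y,x,q_t)$, simulate the construction for the block of $y$ until round $t$ starts. This provides $u$ and $B$. If $bx\ne u$, output $(y,bx,q_t)$. If $bx=u$, output the elements of $B$, and output $(y,u,q_t)$ if and when round $t$ ends. The case $bx=u$ arises exactly for exceptional inputs, because in a set from (4) the address of the element labelled $q_t$ is at least as long as $u$.

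Second, $\theta$ is injective. The set $bF$ determines $b$ and $F$. The hubs of an exceptional value form a bridge, while a nonexceptional value has either one hub or the hubs $xB$ with $B$ a bridge and $x\ne\varepsilon$. Each block has at most one bridge, so the two kinds of values are different. An exceptional value determines its block. If it equals $B$, then $t$ is the last round and $Z=\{q_t\}$. Otherwise its labels determine $t$ and $Z$. Finally, $t$ determines $y$ and $u=bx$.

Using $K$, one can compute the canonical index of $\theta(b*F)$ from $b$ and that of $F$. One can also test whether a given $W_e$ equals this finite set. So the decoder finds the preimage by search.

**Verification of (b).** Suppose that $C_d$ is the classifier of such a splitting. As in Proposition 3(a), the reductions from $\mathcal X$ to the parts combine into a weak reduction from $(k+1)\mathcal X$ to $k\mathcal X$. Its translation $\Theta_e$ turns texts for languages with tag $i$ into texts for members of $\mathcal P_i$.

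Consider the sets of infinite degree containing a given hub of type $y$. They include its singleton and the $2w(y)$ two-element sets from (1). The three-element sets from (1) have degree 0. A set with a label $q_t$ or $q_{t,l}$ has finite degree, as each element with such a label lies in only finitely many sets. The only remaining sets are those of the form $xB$, and a hub lies in at most one of them. So the hub lies in $2w(y)+1$ or $2w(y)+2$ sets of infinite degree.

Let $f_i(y)$ be the type of the hub to which $\Theta_e$ sends $(i,v(y,\varepsilon))$. Proposition 12 gives $w(y)\le w(f_i(y))$, so $f_i(y)=y$ for almost all $y$. Therefore some block with task $(k,e,d)$ starts its rounds. Fix such a block.

As $c*B\in k\mathcal X$, the classifier $C_d$ converges on $T$. The rounds are directed alternately at two different values, so some round $t$ never ends. Let it be directed at $i$, and write $y=y_i$ and $u=u_i$. Then $C_d(T[s])\ne i$ for all $s\ge t$, and thus
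$$c*B\notin\mathcal P_i.$$

Call a set *large* if its degree is at least $t+2$. The hub $v(y,u)$ lies in $2w(y)+1$ large sets from (1) and in no set from (2). The sets from (3) and (4) which contain it are those of this block with $x=\varepsilon$. They are of three kinds:

- The bridge $B$. It is large because of the sets enumerated by (3) in round $t$.
- Sets consisting of $B$ and one element labelled $q_{t'}$. Here round $t'$ has ended, so the degree is $t'+2<t+2$.
- Sets with a label $q_{t',l}$. These have degree at most 1.

So $v(y,u)$ lies in exactly $2w(y)+2$ large sets, and $B$ is one of them.

The hub $v(y,\varepsilon)$ lies in at least $2w(y)+2$ large sets. For $u=\varepsilon$ this has just been shown. For $u\ne\varepsilon$, it lies in $2w(y)+1$ large sets from (1) and in the large set $[y,\varepsilon,\{q_t\}]$ from (2).

The injection $\pi:\mathcal X[v(y,\varepsilon)]\to\mathcal X[v(y,u)]$ of Proposition 12 maps large sets to large sets, so $B$ is in its range. Hence $\Theta_e$ translates a text for a language with tag $i$ into a text for $c*B$. This gives $c*B\in\mathcal P_i$, a contradiction. □

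The $k$ copies split $k\mathcal X$ into $k$ parts which are strongly equivalent to the whole. By the theorem, there is no splitting into $k+1$ parts which are even weakly equivalent to the whole. In particular, $2\mathcal X$ is strongly mitotic while the strongly equivalent class $\mathcal X$ is not weakly mitotic. This contrasts with the complete degrees for explanatory learning, in which every class is mitotic [8, Theorems 3 and 7]. It also shows that the passage to an equivalent class in Theorem 9(d) is necessary.

**Corollary 16.** *The values of $\mathrm{cn}_{strong}$ are exactly $1$, $2$ and $\infty$. The values of $\mathrm{cn}_{weak}$ are exactly the positive integers and $\infty$. Each value is attained by an infinite explanatorily learnable indexed family of sets with at most four elements.*

**Proof.** Theorem 9 excludes all other strong values. Both copy numbers are 1 for the class of all singletons, 2 for the class of Theorem 15, and $\infty$ for the class discussed after Proposition 12. Theorem 13 provides the remaining weak values. □
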